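# Exact Recovery from $2r+1$ Samples via Hankel Matrix Completion with an Untruncated Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankel matrix completion with prior information recovers a sum of $r$ sinusoids by rewarding correlation with the sign matrix of a lifted reference signal. If the reference is noisy, this sign matrix has full rank and weights the noise as heavily as the signal, however weak the noise is. The existing guarantee then predicts no benefit. This paper asks whether the reference must be truncated to rank $r$. We show that it need not be: for weak noise, $2r+1$ samples give exact recovery with probability tending to one, and $2r$ samples do not. No incoherence or separation is assumed. The cause is a rigidity property: a generic Hankel matrix is determined by its sign matrix up to a positive factor, unless it is square of size $2$, $3$, $4$ or $5$. For signals of length $n$ and a thin pencil, we locate the tolerable noise level between two powers of $1/\log n$. With circulant lifting, the same program needs at least about $n/4$ samples.

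## I. Introduction

Spectrally sparse signals arise in medical imaging, radar and channel estimation, where often only a few time samples can be acquired. Such a signal $x\in\mathbb C^n$ has entries
$$x_k=\sum_{l=1}^r w_l\zeta_l^k,\qquad k=0,\dots,n-1,$$
with nonzero amplitudes $w_l$ and distinct nonzero nodes $\zeta_l$. Undamped sinusoids have $\zeta_l=e^{i2\pi f_l}$. We observe $\mathcal P_\Omega(x)$, the entries indexed by a set $\Omega$ of size $m$.

Let $\mathcal H(z)=(z_{i+j})\in\mathbb C^{n_1\times n_2}$, where $n_1+n_2-1=n$ and $n_1\ge n_2>r$. Then $\mathcal H(x)$ has rank $r$. Given a reference $\phi$ that resembles $x$, Zhang, Liu and Cui [1] proposed the program
$$\min_z\ f(z)=\|\mathcal H(z)\|_*-2\lambda\operatorname{Re}\langle\operatorname{sgn}\mathcal H(\phi),\mathcal H(z)\rangle\quad\text{s.t.}\quad\mathcal P_\Omega(z)=\mathcal P_\Omega(x).\tag{1}$$
Here $\operatorname{sgn}X=UV^H$ for a compact SVD $X=U\Sigma V^H$. Their experiments use the reference model
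$$\phi=x+\sigma\xi,\tag{2}$$
where $\xi$ has i.i.d. complex Gaussian entries, which we normalize to $\mathcal{CN}(0,1)$.

The prior appears in two forms in [1]. Remark 2 there uses the whole sign matrix, as in (1). Algorithm 1 there first truncates $\mathcal H(\phi)$ to rank $r$. The two priors are very different. Under (2), the untruncated one has $n_2$ singular values equal to one for every $\sigma>0$, so it never approaches $\operatorname{sgn}\mathcal H(x)$.

In this paper we determine how many samples the untruncated program needs. We take $\lambda=1/2$, for which $f$ is nonnegative and vanishes at $\phi$. For weak noise the answer is $2r+1$, one more than the number of parameters, although the program is never told $r$.

### A. Related Literature

Without a prior, Hankel matrix completion succeeds from $O(r\log^4n)$ random samples under incoherence [2], [3]. Atomic norm minimization succeeds from $O(r\log r\log n)$ samples for separated frequencies with random phases [4]. See [5] for recent results with Gaussian measurements. Prior knowledge of the frequencies is used in [6], and correlation with a subspace prior is used for unstructured completion in [7]. The guarantee in [1] requires the part of the prior outside the tangent space to be strictly dominated by the nuclear norm. In our setting there is no such margin.

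Hoheisel and Paquette [8] showed that line segments in the nuclear norm sphere correspond to matrices with a common polar factor, and related this to uniqueness of minimizers. We determine when a generic Hankel matrix shares its polar factor with another Hankel matrix. This is a matrix analogue of reconstruction from Fourier phase [9]. To our knowledge it has not been considered before.

Several of our tools are classical. For tall matrices we use the kernel structure of Hankel matrices [10], in the manner of the subspace and cross-relation methods of blind channel identification [11], [12]. For square matrices we use the correspondence with Loewner matrices [13], [14].

### B. Paper Organization

Section II fixes notation. Section III states the sample threshold and the rigidity theorem. Section IV quantifies the noise level, Section V treats wrap-around lifting, and Section VI concludes. The longer proofs are in the appendices.

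## II. Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}(Y^HX)$, and $\|X\|$ for the spectral norm. Let $\mathcal H(x)=U\Sigma V^H$, and let $\mathcal T$ be the tangent space of the rank-$r$ matrices at $\mathcal H(x)$. Put
$$E=UV^H,\qquad W=\operatorname{sgn}\mathcal H(\phi),\qquad\mathcal K=\ker\mathcal P_\Omega.$$

We identify $\mathbb C^j$ with the space $\mathbb P_j$ of polynomials of degree less than $j$. A signal $h$ acts on polynomials by $h(p)=\sum_kh_kp_k$, so that $u^T\mathcal H(h)p=h(up)$.

Let $q(t)=\prod_l(t-\zeta_l)$ and $k_i=n_i-r$. Let the columns of $Q_i$ be an orthonormal basis of $q\mathbb P_{k_i}$. The component of $\mathcal H(h)$ in $\mathcal T^\perp$ is represented by
$$\mathcal Y(h)=Q_1^T\mathcal H(h)Q_2\in\mathbb C^{k_1\times k_2}.$$
For $r=0$ we take $\mathcal Y=\mathcal H$. The matrix $\mathcal Y(h)$ determines, and is determined by, the functional $h'(p)=h(q^2p)$ on $\mathbb P_{n-2r}$. Hence
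$$\ker\mathcal Y=\mathcal S:=\operatorname{span}\{(\zeta_l^k)_k,\ (k\zeta_l^k)_k:\ 1\le l\le r\}.$$

We call $\Omega$ *regular* if $\mathcal S\cap\mathcal K=\{0\}$. This requires $m\ge2r$. Conversely, any given set with $m\ge2r$ is regular for almost all frequencies. Indeed, for indices $j_1>\dots>j_{2r}$, the determinant of the matrix with rows $(\zeta_l^{j},j\zeta_l^{j})_l$ is a polynomial in the nodes. Its lexicographically leading coefficient is $\pm\prod_l(j_{2l-1}-j_{2l})\ne0$.

We use two known facts. First, by the description of the subdifferential of the nuclear norm [15], the directional derivative of $f$ at $x$ is
$$\Delta(h)=\operatorname{Re}\langle E-2\lambda W,\mathcal H(h)\rangle+\|\mathcal Y(h)\|_*.\tag{3}$$
By convexity, $f(x+h)-f(x)\ge\Delta(h)$. So $x$ is the unique minimizer if $\Delta>0$ on $\mathcal K\setminus\{0\}$, and it is not a minimizer if $\Delta<0$ somewhere on $\mathcal K$.

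Second, two matrices of full column rank satisfy [16, Theorem 3.1]
$$\|\operatorname{sgn}X-\operatorname{sgn}X'\|\le4\|X-X'\|/\sigma_{\min}(X).\tag{4}$$

## III. Theoretical Guarantees

Let $p(\sigma)$ be the probability under (2) that $x$ is the unique minimizer of (1) with $\lambda=1/2$.

**Theorem 1.** *Let $r\ge1$, and exclude the four square sizes $n_1=n_2\in\{r+2,\dots,r+5\}$.*

*(a) Let $\Omega$ be regular and $m\ge2r+1$. For almost every $\xi$ there is $\sigma_0>0$ such that $x$ is the unique minimizer of (1) whenever $0<\sigma<\sigma_0$ and $|2\lambda-1|<\sigma_0$. In particular, $p(\sigma)\to1$ as $\sigma\to0$.*

*(b) If $\Omega$ is regular and $m=2r$, then $\limsup_{\sigma\to0}p(\sigma)<1$.*

*(c) If $\Omega$ is not regular, in particular if $m<2r$, then $p(\sigma)=0$ for every $\sigma>0$.*

*Remark 1 (Comparison with [1, Theorem 1]).* That theorem assumes $\|\mathcal P_{\mathcal T^\perp}(\lambda W)\|<1/2$, and it gains a logarithm when $F_0=\mathcal P_{\mathcal T}(E-\lambda W)$ is small. As $\sigma\to0$ we have $\|\mathcal P_{\mathcal T^\perp}W\|\to1$ and $F_0\to(1-\lambda)E$. The two requirements therefore conflict, and the bound stays at least of order $r\log^4n$.

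*Remark 2 (The truncated prior).* With rank-$r$ truncation the prior tends to $E$, so (3) tends to $\|\mathcal Y(h)\|_*$. Every regular set then works for small $\sigma$, including those of size $2r$. Without truncation, the correlation term cancels this penalty on a whole face of the nuclear norm ball. The proof has to show that this face contains essentially one Hankel direction.

Recovery is also stable under noise in the samples.

**Corollary 1.** *In the situation of Theorem 1(a), suppose $\|\mathcal P_\Omega(y-x)\|_2\le\delta$. Every minimizer $x^\dagger$ of $f$ subject to $\|\mathcal P_\Omega(z-y)\|_2\le\delta$ satisfies $\|x^\dagger-x\|_2\le C\delta$, with $C$ independent of $y$ and $\delta$.*

Theorem 1 rests on the following property.

**Theorem 2.** *Let $r\ge0$. Unless $k_1=k_2\in\{2,3,4,5\}$, for almost every $\xi\in\mathbb C^n$ the matrix $\mathcal Y(\xi)$ has full column rank and*
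$$\|\mathcal Y(h)\|_*=\operatorname{Re}\langle\operatorname{sgn}\mathcal Y(\xi),\mathcal Y(h)\rangle\quad\Longrightarrow\quad\mathcal Y(h)=c\,\mathcal Y(\xi)\ \text{ for some }c\ge0.$$
*In the four excluded cases, every invertible $\mathcal Y(\xi)$ has the same sign matrix as some $\mathcal Y(h)$ that is not a multiple of it.*

*Remark 3 (What the prior retains).* Take $r=0$. Outside the four sizes, $\operatorname{sgn}\mathcal H(\phi)$ determines almost every $\phi$ up to a positive factor, although all singular values have been discarded. Geometrically, almost every boundary point of the ball $\{z:\|\mathcal H(z)\|_*\le1\}$ is exposed. For the unstructured nuclear norm, only rank-one matrices are exposed.

## IV. Extension to Long Signals

Theorem 1 does not say how small $\sigma$ must be. For a thin pencil, a polylogarithmic signal-to-noise ratio in the reference is sufficient, and a bounded one is not.

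**Theorem 3.** *Fix $r\ge1$, $m\ge2r+1$, the amplitudes, and nodes $\zeta_l=e^{i2\pi f_l}$ with $1,f_1,\dots,f_r$ linearly independent over $\mathbb Q$. Let $n_2=\lfloor n/\log^3n\rfloor$ and $\lambda=1/2$. Let $\Omega$ consist of $m$ i.i.d. uniform indices, independent of $\xi$. There is a constant $C_r$ such that each of the following holds with probability tending to one as $n\to\infty$.*

*(a) If $0<\sigma\le(\log n)^{-C_r}$, then $x$ is the unique minimizer of (1).*

*(b) If $\sigma\le1$ and $\sigma(\log n)^{3/2}\to\infty$, then $x$ is not a minimizer of (1).*

The condition on the frequencies holds for almost every choice. It serves to exclude aliasing.

## V. The Wrap-Around Operator

The bound in [1] improves when the lifting wraps around. For the untruncated prior, full wrap-around has the opposite effect.

**Proposition 1.** *Replace $\mathcal H$ by the $n\times n$ lifting $\mathcal H_c(z)=(z_{(i+j)\bmod n})$. Let all $\zeta_l$ be $n$-th roots of unity, so that $\mathcal H_c(x)$ has rank $r<n$. For every $\Omega$ and every $\sigma>0$,*
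$$p(\sigma)\le\mathbb P\{\operatorname{Bin}(n-r-1,\tfrac12)\le2m-1\}.$$
*Thus a success probability bounded away from zero requires $m\ge(1/4-o(1))(n-r)$.*

*Proof.* Write $z_k=\sum_j\hat z_je^{i2\pi jk/n}$ and $s_j=\hat\phi_j/|\hat\phi_j|$. Then
$$f(z)=n\sum_j\big(|\hat z_j|-\operatorname{Re}(\bar s_j\hat z_j)\big).$$
For the $n-r$ indices outside the support of $\hat x$, the vectors $v_j=s_j(e^{i2\pi jk/n})_{k\in\Omega}\in\mathbb R^{2m}$ are independent and symmetric.

Suppose $\sum_jt_jv_j=0$ for some nonzero $t\ge0$. Adding $t_js_j$ to each $\hat x_j$ preserves both the samples and $f$. By Gordan's alternative, uniqueness therefore forces all $v_j$ into an open half-space.

As in [17], $N$ hyperplanes through the origin cut $\mathbb R^{2m}$ into at most $2\sum_{i<2m}\binom{N-1}{i}$ regions. With $N=n-r$, at most that many of the $2^N$ equally likely sign patterns $(\pm v_j)$ lie in an open half-space. ∎

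## VI. Conclusion

A weakly perturbed reference can be used in Hankel matrix completion without truncation and without knowledge of the model order. The threshold is $2r+1$ samples, because generic Hankel matrices are determined by their sign matrices.

Our explicit noise bounds cover only fixed $r$ and a thin pencil, and they do not identify the exact power of $\log n$. The tolerable noise level for nearly square pencils remains open.

## Appendix A: Proof of Theorem 1

In the orthonormal bases $[U,\overline{Q_1}]$ and $[V,Q_2]$, write
$$\mathcal H(x)=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\qquad\mathcal H(\xi)=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad D=\mathcal Y(\xi).$$
Let $X=\mathcal H(\phi)=WP$ be the polar decomposition, and partition $W$ and $P$ in the same way.

**Lemma 1.** *Let $D$ have full column rank. Put $\nu=\|\mathcal H(\xi)\|$, $\chi=\nu/\sigma_{\min}(D)$ and $\varepsilon=\sigma\nu/\sigma_{\min}(\Sigma)$. If $\varepsilon\chi$ is small enough, then*
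$$\|\mathcal P_{\mathcal T}W-E\|=O(\varepsilon),\qquad W_{22}^HW_{22}=I-O(\varepsilon^2),\qquad W_{22}=\operatorname{sgn}D+O(\varepsilon\chi),$$
$$\sigma D=W_{22}P_{22}+W_{21}P_{12},\qquad\|W_{21}P_{12}\|\le2\varepsilon\sigma\nu.\tag{5}$$
*The constants depend only on the condition number of $\Sigma$.*

*Proof.* If $Xv=0$ with $v=(v_1,v_2)$, then $\|v_1\|\le\varepsilon\|v\|$ and $\|v_2\|\le\chi\|v_1\|$, so $v=0$. Thus $W$ is an isometry.

The off-diagonal blocks of the identities
$$W^HX=X^HW,\qquad WX^H=XW^H\tag{6}$$
give $\|W_{12}\|,\|W_{21}\|\le2\varepsilon$. Hence $W_{11}$ and $W_{22}$ are within $O(\varepsilon^2)$ of isometries $O_1$ and $O_2$.

The second block column of $P=W^HX$ has norm at most $\sigma\nu$, which gives (5). We now have
$$\Sigma O_1=P_{11}+O(\varepsilon\|\Sigma\|),\qquad\sigma D=O_2P_{22}+O(\varepsilon\sigma\nu).$$
Since $P_{11},P_{22}\succ0$, (4) yields $O_1=I+O(\varepsilon)$ and $O_2=\operatorname{sgn}D+O(\varepsilon\chi)$. ∎

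**Part (a).** Almost every $\xi$ satisfies Theorem 2. Since $m>2r$, almost every $\xi$ also satisfies $\mathcal P_\Omega(\xi)\notin\mathcal P_\Omega(\mathcal S)$. Fix such a $\xi$.

By Lemma 1, as $\sigma\to0$ and $2\lambda\to1$, the function $\Delta$ converges uniformly on the unit sphere to
$$\Delta_0(h)=\|\mathcal Y(h)\|_*-\operatorname{Re}\langle\operatorname{sgn}D,\mathcal Y(h)\rangle\ge0.$$
Suppose $h\in\mathcal K$ and $\Delta_0(h)=0$. Theorem 2 gives $h=c\xi+g$ with $g\in\mathcal S$. Restricting to $\Omega$ gives $c=0$, and regularity then gives $g=0$. So $\Delta_0$ has a positive minimum on the unit sphere of $\mathcal K$, and the same holds for $\Delta$ near the limit.

Since $\Delta$ is Lipschitz, it follows that $\Delta(h)\ge c_1\|h\|_2-c_2\|\mathcal P_\Omega(h)\|_2$ for all $h$, with $c_1>0$. Applying this to $h=x^\dagger-x$, for which $\Delta(h)\le0$, proves Corollary 1.

**Part (b).** Here $\mathbb C^n=\mathcal K\oplus\mathcal S$. Let $h_\xi$ be the component of $\xi$ in $\mathcal K$, so that $\mathcal Y(h_\xi)=D$. Assume $D$ has full column rank, and put $G=\operatorname{sgn}D$. Since $O_2$ and $G$ are isometries,
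$$\|D\|_*-\operatorname{Re}\langle O_2,D\rangle=\tfrac12\big\|(O_2-G)(D^HD)^{1/4}\big\|_F^2=O(\sigma^2).$$

Inserting Lemma 1 into (6) gives $\mathcal P_{\mathcal T}W-E=\sigma F+O(\sigma^2)$, where
$$(F_{11})_{ij}=\frac{A_{ij}-\overline{A_{ji}}}{\Sigma_{ii}+\Sigma_{jj}},\qquad F_{12}=\Sigma^{-1}(B-C^HG),\qquad F_{21}=(C-GB^H)\Sigma^{-1}.$$
Therefore $\Delta(h_\xi)=-\sigma Z(\xi)+O(\sigma^2)$, where $Z(\xi)=\operatorname{Re}\langle F,\mathcal H(h_\xi)\rangle$ is continuous in $\xi$.

No row of $V$ vanishes, because the nodes are nonzero. Hence $\mathcal P_{\mathcal T}\mathcal H(e_k)\ne0$ for every $k$. A generic $\xi\in\mathcal K$ thus has $D$ of full column rank and $(A,B,C)\ne0$. For such $\xi$, the average of $Z(e^{i\theta}\xi)$ over $\theta$ is
$$\sum_{i,j}\frac{|A_{ij}|^2}{\Sigma_{ii}+\Sigma_{jj}}+\|\Sigma^{-1/2}B\|_F^2+\|C\Sigma^{-1/2}\|_F^2>0.$$
So $Z>0$ on a nonempty open subset of $\mathbb C^n$. For each $\xi$ in this set, $x$ is not a minimizer once $\sigma$ is small. Fatou's lemma gives (b).

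**Part (c).** Take a nonzero $g\in\mathcal S\cap\mathcal K$. Applying (3) to all complex multiples of $g$ shows that optimality requires $\langle W,\mathcal H(g)\rangle=\langle E,\mathcal H(g)\rangle$.

The left side is a real-analytic function of $\phi$ on the set where $\mathcal H(\phi)$ has full column rank. That set is open, connected and of full measure. The function is odd, and it tends to $\|\mathcal H(g)\|_*>0$ as $\phi\to g$. It is therefore nonconstant, and its level sets are null. ∎

## Appendix B: Proof of Theorem 2

The set of $\xi$ for which $\mathcal Y(\xi)$ has full column rank is the complement of a proper complex algebraic set. It is connected, and $G=\operatorname{sgn}\mathcal Y(\xi)$ is real-analytic on it.

The equality $\|Y\|_*=\operatorname{Re}\langle G,Y\rangle$ holds exactly when $Y=GP$ with $P\succeq0$. So consider the real vector space
$$\mathcal N(\xi)=\{Y\in\operatorname{range}\mathcal Y:\ Y=GP\text{ for some Hermitian }P\}.$$
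It contains $\mathcal Y(\xi)$, and it is the kernel of $Y\mapsto Y-GY^HG$. By analyticity, it suffices to find one $\xi$ with $\dim\mathcal N(\xi)=1$.

### 1) The case $k_1\ge k_2+2$

Let $\mathcal Y(h)\in\mathcal N(\xi)$. Its columns lie in the range of $\mathcal Y(\xi)$. So there is a linear map $M$ on $\mathbb P_{k_2}$ with $h'(up)=\xi'(u\,Mp)$ for all $u\in\mathbb P_{k_1}$. Computing $h'(tup)$ in two ways gives
$$\xi'\big(u\,[M(tp)-tMp]\big)=0,\qquad u\in\mathbb P_{k_1-1},\quad p\in\mathbb P_{k_2-1}.$$
A generic $(k_1-1)\times(k_2+1)$ Hankel matrix has full column rank, so $M(tp)=tMp$. Then $t^{k_2-1}M(1)\in\mathbb P_{k_2}$. Hence $M(1)$ is constant and $M$ is scalar.

### 2) The case $k_1=k_2+1$

Put $k=k_2$. Choose distinct points $\tau_1,\dots,\tau_k$ that are not roots of $q$. The map $\mathcal Y$ sends evaluation at $\tau_j$ to a rank-one matrix $a_jb_j^H$. The $a_j$ are independent, and $B=[b_1,\dots,b_k]$ is invertible. By taking the $\tau_j$ close together we ensure $\langle b_i,b_j\rangle\ne0$ for all $i,j$.

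Let $\mathcal Y(\xi)=\sum_jc_ja_jb_j^H$ with all $c_j\ne0$, and write $G^H\mathcal Y(\xi)=BSB^H$ with $S\succ0$.

If $\mathcal Y(h)\in\mathcal N(\xi)$, its range lies in the span of the $a_j$. So $h'$ annihilates $\prod_j(t-\tau_j)\,\mathbb P_k$, and it is a combination of the $k$ evaluations. Hence
$$\mathcal Y(h)=\sum_j\Lambda_{jj}c_ja_jb_j^H,\qquad G^H\mathcal Y(h)=BS\Lambda B^H$$
for a diagonal $\Lambda$. The last matrix is Hermitian only if $\Lambda$ is real and commutes with $S$.

If $\Lambda$ is not scalar, then $S$ is block diagonal for a nontrivial partition $J\cup J^c$. The partial sums $Y_J$ and $Y_{J^c}$ of $\mathcal Y(\xi)$ are then each $G$ times a positive semidefinite matrix. Consequently, for $i\in J$ and $j\notin J$,
$$\langle\operatorname{sgn}(Y_J)b_i,\operatorname{sgn}(Y_{J^c})b_j\rangle=\langle Gb_i,Gb_j\rangle=\langle b_i,b_j\rangle\ne0.$$
Multiplying the coefficients indexed by $J$ by $e^{i\theta}$ multiplies the leftmost expression by $e^{i\theta}$. So it equals $\langle b_i,b_j\rangle$ only for a null set of coefficients. There are finitely many partitions, so almost every choice gives $\dim\mathcal N(\xi)=1$.

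### 3) The case $k_1=k_2=k\le5$

The case $k=1$ is trivial. Otherwise take $Q_1=Q_2$, so that $\mathcal Y(h)$ and $G$ are complex symmetric. The map $Y\mapsto GY^HG$ is an antilinear involution of the symmetric matrices. Hence $Y\mapsto Y-GY^HG$ has real rank at most $k(k+1)/2$, and
$$\dim\mathcal N(\xi)\ge4k-2-k(k+1)/2\ge3\qquad(2\le k\le5).$$
Every element of $\mathcal N(\xi)$ near $\mathcal Y(\xi)$ has sign matrix $G$. This proves the assertion on the excluded sizes.

### 4) The case $k_1=k_2=k\ge6$

We use the following elementary fact twice. If $M(\epsilon)=M_0+\epsilon M_1+o(\epsilon)$, then for small $\epsilon\ne0$,
$$\operatorname{rank}M(\epsilon)\ge\operatorname{rank}M_0+\operatorname{rank}\big(M_1:\ker M_0\to\operatorname{coker}M_0\big).\tag{7}$$

*Step 1: Loewner form.* The inner product $\langle qp,qp'\rangle$ on $\mathbb P_k$ has a positive definite Toeplitz Gram matrix. By Carathéodory's representation [18], it equals $\sum_{j=1}^k\rho_jp(\tau_j)\overline{p'(\tau_j)}$ with $\rho_j>0$ and distinct unimodular $\tau_j$. The Lagrange polynomials of these points are therefore orthogonal.

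Choose $\theta$ with $e^{i\theta}\ne\tau_j$ for all $j$, and substitute
$$p\mapsto(s-i)^{k-1}p\Big(e^{i\theta}\frac{s+i}{s-i}\Big).$$
This substitution is compatible with products. After adjusting phases, the orthonormal Lagrange basis becomes $\gamma_j\Gamma(s)/(s-s_j)$. Here the $s_j$ are distinct reals, $\gamma_j>0$, and $\Gamma(s)=\prod_j(s-s_j)$.

By partial fractions, in this basis
$$\mathcal Y(h)_{ij}=\gamma_i\gamma_j\frac{a_i-a_j}{s_i-s_j}\quad(i\ne j)$$
for some $a\in\mathbb C^k$. Let $\mathcal L$ be the space of real matrices of this form, with arbitrary diagonal. It has dimension $2k-1$, so $\operatorname{range}\mathcal Y=\mathcal L+i\mathcal L$.

Write $u\wedge v=uv^T-vu^T$ and $(\partial X)_{ij}=(s_i-s_j)X_{ij}/(\gamma_i\gamma_j)$. A real symmetric $X$ lies in $\mathcal L$ exactly when $\partial X=a\wedge\mathbf 1$ for some $a$. Equivalently, $\partial X$ vanishes as a bilinear form on $\mathbf 1^\perp$.

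*Step 2: Perturbing a diagonal matrix.* Let $P=\operatorname{diag}(p)\succ0$ and $\kappa\in\mathbb R^k$. Let $C$ be real symmetric, with arbitrary diagonal and
$$(\partial C)_{ij}=\Theta_{ij}:=\frac{\kappa_i-\kappa_j}{p_i+p_j}.\tag{8}$$
Then $CP+PC\in\mathcal L$, so we may take $\mathcal Y(\xi)=P+i\epsilon(CP+PC)$. Its sign matrix is $G=I+2i\epsilon C+O(\epsilon^2)$. For $Y=A+iB$ with $A,B\in\mathcal L$,
$$G^HY-Y^HG=2iB-2i\epsilon(CA+AC)+2\epsilon(CB-BC)+O(\epsilon^2).$$
We need this map to have rank $4k-3$. By (7), it suffices to find $C$ of the form (8) for which
$$\Phi_C:\ A\in\mathcal L\ \mapsto\ \partial(CA+AC)\big|_{\mathbf 1^\perp}$$
has rank at least $2k-2$.

*Step 3: A second perturbation.* Take $C=\operatorname{diag}(g)+\epsilon C_1$, where $g$ is nonconstant and $C_1$ satisfies (8). This $C$ is again of the form (8).

If $\partial A=a\wedge\mathbf 1$, then $\Phi_{\operatorname{diag}(g)}(A)=a\wedge g$ on $\mathbf 1^\perp$. This map has rank $k-2$. Its cokernel consists of the alternating forms on $\{\mathbf 1,g\}^\perp$. Its kernel is spanned by the diagonal matrices and the zero-diagonal matrix $A_g$ with $\partial A_g=g\wedge\mathbf 1$.

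Let $\theta_j^T$ be the $j$-th row of $\Theta$. On $\{\mathbf 1,g\}^\perp$ we have
$$\Phi_{C_1}(e_je_j^T)=e_j\wedge\theta_j,\qquad\Phi_{C_1}(A_g)=L_g\Theta+\Theta L_g^T,\tag{9}$$
where $L_g$ has zero diagonal and $(L_g)_{ij}=\gamma_j^2(g_i-g_j)/(s_i-s_j)$. The second formula is the product rule for the commutator with $\operatorname{diag}(s_j)$. The terms containing $g\wedge\mathbf 1$ vanish on this subspace.

By (7), it remains to make the $k+1$ forms in (9) span at least $k$ dimensions.

*Step 4: Two limits.* Rank cannot drop under a small perturbation, so we may rescale the forms and pass to limits. Let $J=\{3,\dots,k\}$.

First take $g=e_1+\eta v$, with $v$ supported on $J$. On $\{\mathbf 1,g\}^\perp$ we have $e_1\wedge\theta_1=-\eta\,v\wedge\theta_1$. As $\eta\to0$, the rescaled forms (9) become
$$v\wedge\theta_1,\qquad y\wedge\theta_1,\qquad e_j\wedge\theta_j\quad(j\ge2)$$
on $\{\mathbf 1,e_1\}^\perp$, where $y_j=1/(s_1-s_j)$ for $j\ge2$.

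Next take $\kappa_1=1$, $\kappa_2=0$ and $p_1=p_2\to0$. Then $\theta_1/\Theta_{12}\to e_2$. Modulo $e_1$, we have $\theta_2\to-u$, where $u_j=\kappa_j/p_j$ on $J$. Three of the limit forms are thus, up to sign,
$$e_2\wedge v,\qquad e_2\wedge y,\qquad e_2\wedge u.$$
They are independent if $\mathbf 1,y,u,v$ are independent on $J$. Since $|J|\ge4$ and $y$ is nonconstant on $J$, this holds for generic $(p_j,\kappa_j)_{j\in J}$ and a suitable $v$.

All three forms vanish on $\{\mathbf 1,e_1,e_2\}^\perp$. So it suffices to show that the forms $e_j\wedge\theta_j$, $j\in J$, span $k-3$ dimensions on that subspace.

*Step 5: Four indices.* Suppose $\sum_{j\in J}\alpha_j\,e_j\wedge\theta_j$ vanishes there. Then the numbers $(\alpha_i+\alpha_j)\Theta_{ij}$ have zero cyclic sum on every triple in $J$. This always holds for $\alpha=p$. We claim that generically it forces $\alpha$ to be a multiple of $p$.

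Consider four indices $a,b,c,d$ with $\kappa$-values $0,0,1,2$ and $p_a\ne p_b$. Subtract a multiple of $p$ so that $\alpha_a=\alpha_b$. The triple $(a,b,c)$ gives
$$(\alpha_a+\alpha_c)\Big(\frac1{p_a+p_c}-\frac1{p_b+p_c}\Big)=0.$$
So $\alpha_c=-\alpha_a$, and likewise $\alpha_d=-\alpha_a$. The triple $(a,c,d)$ then gives $\alpha_c+\alpha_d=0$, so all four values vanish.

The claim on four indices is a rank condition, so this example proves it for generic parameters. Generically it holds on all four-element subsets of $J$ at once, and hence on $J$. ∎

## Appendix C: Proof of Theorem 3

Put $d=n_2$. We write $a\lesssim b$ for an inequality up to a factor independent of $n$. We write $a\preccurlyeq b$ if $a\le(\log n)^Cb$ for large $n$, with $C$ depending only on $r$.

Extend $\xi$ by zero outside $[0,n)$. A Laurent series $a$ acts on sequences by $(a\cdot v)_k=\sum_ja_jv_{k+j}$. Let $\mathcal E=\operatorname{span}\{(\zeta_l^k)_k\}$. For an integer window $J$, let $|v|_J$ be the distance from $v$ to $\mathcal E$ in $\ell_2(J)$. From now on, $J=[n/4,3n/4]$ and $J'=[n/5,4n/5]$.

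**Lemma 2.** *With probability tending to one:*

*(i) $\max_k|\xi_k|\preccurlyeq1$ and $\sup_{|t|=1}|\sum_k\xi_kt^k|\preccurlyeq\sqrt n$.*

*(ii) $|a\cdot\xi|_J\gtrsim\sqrt n\,\|a\|_2$ for all $a$ with exponents in $[-2d,2d]$.*

*(iii) $\Omega\subset[d,n-d]$, and the $m\times(2r+1)$ matrix with rows $\big((\zeta_l^k,\tfrac kn\zeta_l^k)_l,\ \xi_k\big)$, $k\in\Omega$, has least singular value at least $1/\log n$.*

*Proof.* A Gaussian trigonometric polynomial with $N\le n$ consecutive terms is $O(\sqrt{N\log n})$ uniformly, outside an event of probability $n^{-10}$. This follows from Gaussian tails on a fine grid. Together with the tail bound for each $\xi_k$, it gives (i).

For (ii), split the rows of $\Xi=(\xi_{k+j})_{k\in J,\,|j|\le2d}$ into blocks of $5d$ rows, and keep every second full block. Their Gram matrices are independent and have mean $5dI$. Each has norm $O(d\log n)$ outside an event of probability $n^{-10}$. Setting it to zero on that event changes its mean by $o(1)$.

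We apply the matrix Chernoff bound [19]. It states that a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$, with mean at least $\mu I$, is at least $\mu I/2$ except with probability $Ne^{-\mu/(8b)}$. Here $\mu\gtrsim n$ and $\mu/b\gtrsim\log^2n$, so $\sigma_{\min}(\Xi)\gtrsim\sqrt n$. The projection of $\Xi$ onto $\mathcal E$ has expected squared Frobenius norm $r(4d+1)=o(n)$. This proves (ii).

For (iii), the indices are distinct and lie in $[d,n-d]$ with probability tending to one. By Weyl equidistribution, the rows converge in law to independent copies of $((u_l,tu_l)_l,\xi_0)$. Here $u$ is uniform on the torus, $t$ is uniform on $[0,1]$, and $u,t,\xi_0$ are independent. Such a row avoids any fixed hyperplane almost surely, so the limit matrix has full column rank. ∎

The next lemma is a quantitative form of Theorem 2. Let $\Pi$ be the orthogonal projection onto the range of $D=\mathcal Y(\xi)$.

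**Lemma 3.** *Assume (i) and (ii). For $h\in\mathbb C^n$, put $\rho=\|(I-\Pi)\mathcal Y(h)\|_F$. Then, on $[0,n)$,*
$$h=g+c\xi+a\cdot\xi+e,$$
*where $g\in\mathcal S$, $c\in\mathbb C$, $\|a\|_1\preccurlyeq\rho/\sqrt n$ and $\|\mathcal H(e)\|_F\preccurlyeq\rho$.*

*Proof.* See Appendix D.

The normalized Vandermonde factors of $\mathcal H(x)$ have Gram matrices tending to $I$. So all singular values in $\Sigma$ are of order $\sqrt{nd}$. By Lemma 2, Lemma 1 applies with
$$\nu\preccurlyeq\sqrt n,\qquad\chi\preccurlyeq1,\qquad\varepsilon\preccurlyeq\sigma/\sqrt n.$$

**Part (a).** Let $0\ne h\in\mathcal K$ and $Y=\mathcal Y(h)$, and decompose $h$ by Lemma 3. Each sampled antidiagonal has $d$ entries, so $|g_k+c\xi_k|\preccurlyeq\rho/\sqrt n$ for $k\in\Omega$. By (iii), $|c|+\|g\|_\infty\preccurlyeq\rho/\sqrt n$.

The norm of a Hankel matrix is at most the supremum of its symbol. Hence (i) gives
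$$\|Y\|\preccurlyeq\rho,\qquad\|\mathcal H(h)\|_F\preccurlyeq\sqrt n\,\rho.\tag{10}$$
In particular, $\rho>0$.

Let $\tilde\Pi$ project onto the range of $W_{22}$. By (5), $\sigma_{\min}(P_{22})\ge\sigma\,\sigma_{\min}(D)/2$ and
$$(I-\Pi)W_{22}=-(I-\Pi)W_{21}P_{12}P_{22}^{-1}.$$
This matrix has rank at most $r$ and norm $O(\varepsilon\chi)$, so $\|(I-\Pi)\tilde\Pi\|_F\preccurlyeq\varepsilon$. With (10), this gives $\|(I-\tilde\Pi)Y\|_F\ge\rho/2$ for large $n$.

Each singular value of $\tilde\Pi Y$ is at most the corresponding singular value of $Y$. Therefore
$$\|Y\|_*-\operatorname{Re}\langle W_{22},Y\rangle\ge\|Y\|_*-\|\tilde\Pi Y\|_*\ge\frac{\|Y\|_F^2-\|\tilde\Pi Y\|_F^2}{2\|Y\|}\ge\frac{\rho^2}{8\|Y\|}.$$
The rest of (3) is bounded by $\|\mathcal P_{\mathcal T}W-E\|_F\|\mathcal H(h)\|_F\preccurlyeq\sigma\rho$. Thus
$$\Delta(h)\ge\rho\big((\log n)^{-C}-\sigma(\log n)^C\big),$$
which is positive if $C_r>2C$.

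**Part (b).** Put $s^\pm=\mathcal P_\Omega(\xi\pm ix)$ and $h^\pm=\xi\pm ix-s^\pm\in\mathcal K$. With $\Psi=\|\mathcal Y(\cdot)\|_*$, (3) gives
$$\Delta(h^\pm)=\Delta(\xi)\mp\operatorname{Re}\langle W,i\mathcal H(x)\rangle-\operatorname{Re}\langle E-W,\mathcal H(s^\pm)\rangle+\big[\Psi(\xi-s^\pm)-\Psi(\xi)\big].$$
We treat the four terms in turn. Below, $O_P$ denotes a bound in probability.

The first term is at most $(f(\phi)-f(x))/\sigma\le0$.

The second has modulus $\sigma|\operatorname{Im}\langle W,\mathcal H(\xi)\rangle|$, because $\langle W,\mathcal H(\phi)\rangle$ is real. Since $\operatorname{tr}(W_{22}^HW_{22}P_{22})$ is also real, Lemma 1 gives
$$|\operatorname{Im}\langle W-E,\mathcal H(\xi)\rangle|\lesssim\varepsilon\nu\preccurlyeq1.$$
The variable $\langle E,\mathcal H(\xi)\rangle$ is complex Gaussian with variance
$$\|\mathcal H^*E\|_2^2\ge\|\mathcal H(x)\|_*^2/\|x\|_2^2\gtrsim d.$$
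So for each $\delta>0$, the second term has modulus at least $\delta\sigma\sqrt d$ with probability $1-O(\delta)-o(1)$.

For the third term, $\|\mathcal H^*(E-W)\|_2\le2d$, and $\Omega$ is uniform and independent of $\xi$. Hence this term is $O_P(d/\sqrt n)$.

For the fourth term, condition on $\Omega$ and on $\xi$ outside $\Omega$. Let $\bar\Psi$ and $\mathcal V$ be the conditional mean and variance of $\Psi(\xi)$. The function $\Psi$ is convex and $d$-Lipschitz. The Gaussian Poincaré inequality, averaged over $\Omega$, gives $\mathbb E\mathcal V\le md^2/n$.

The vector $\xi-s^\pm$ is $\xi$ with its entries on $\Omega$ replaced by the bounded vector $v=\mp ix_\Omega$. Add a standard Gaussian vector to $v$, and apply Jensen's inequality and then Cauchy–Schwarz with the likelihood ratio. This gives
$$\Psi(\xi-s^\pm)\le\bar\Psi+e^{\|v\|_2^2}\sqrt{\mathcal V}.$$
So the fourth term is at most $O_P(d/\sqrt n)$.

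For one of the two signs, therefore, $\Delta(h^\pm)\le-\delta\sigma\sqrt d+O_P(d/\sqrt n)$. Since $\sigma\sqrt{n/d}\to\infty$ and $\delta$ is arbitrary, (b) follows. ∎

## Appendix D: Proof of Lemma 3

By equidistribution, we can choose an integer $L\in[d/(4r),d/(2r)]$ for which the points $\zeta_l^L$ are separated by a constant. Put $\tau=1-1/L$ and $N=rL\le d/2$. Define
$$\psi(t)=(1-t)\frac{1-(\tau t)^L}{1-\tau t},\qquad\pi_+(t)=\prod_l\psi(t/\zeta_l),\qquad\pi_-(t)=\prod_l(t^L-\zeta_l^L).$$
Both $\pi_\pm$ are polynomials of degree $N$ that vanish at the nodes, and $\|\pi_\pm\|_1\le4^r$. Also,
$$\frac1{\psi(t)}=\Big(\tau+\frac1{L(1-t)}\Big)\frac1{1-(\tau t)^L}.\tag{11}$$

Suppose $\beta$ has exponents in $[-2d,2d]$ and vanishes at the nodes. Dividing it by $1-t/\zeta_l$ amounts to taking partial sums over $O(L)$ coefficients. So (11) shows that the expansion of $\beta/\pi_+$ on the unit circle satisfies
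$$\|\beta/\pi_+\|_1\lesssim\|\beta\|_1,\qquad\|\beta/\pi_+\|_2\lesssim\|\beta\|_2.\tag{12}$$

Write $\mathcal Y(h)=DM+R$ with $\|R\|_F=\rho$, and regard $M$ and $R$ as maps on $q\mathbb P_{k_2}$. For $p$ in that space,
$$|p\cdot h-(Mp)\cdot\xi|_{[0,n_1)}=\|Rp\|_2.\tag{13}$$
Put $\eta=\rho/\sqrt n$.

*Step 1: Comparing shifts.* Let $\pi$ be either of $\pi_\pm$. For $0\le j<d-N$, put $b^{(j)}=t^{-j}M(t^j\pi)$, and let $b$ be the average of the $b^{(j)}$. It vanishes at the nodes.

By (13), $|\pi\cdot h-b^{(j)}\cdot\xi|_{J'}\le\|R(t^j\pi)\|_2$. The squares of these bounds sum to at most $\|\pi\|_1^2\rho^2$. Averaging, and then using Lemma 2(ii), gives
$$|\pi\cdot h-b\cdot\xi|_{J'}\lesssim\rho/\sqrt d,\qquad\sum_j\|b^{(j)}-b\|_2^2\lesssim\eta^2.\tag{14}$$

The exponents of $b^{(j)}$ lie in $[-j,d-1-j]$. If the exponent $-i$ or $N+i$ occurs in $b$, it is therefore absent from at least $i$ of the $b^{(j)}$. Hence
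$$\sum_{i\ge1}i\,\big(|b_{-i}|^2+|b_{N+i}|^2\big)\lesssim\eta^2.$$
By Cauchy–Schwarz, the part of $b$ outside $[0,N]$ has $\ell_1$ norm $\preccurlyeq\eta$.

Remove this part, and subtract a polynomial of degree less than $r$ to restore the zeros at the nodes. This gives a polynomial $\tilde b$ of degree at most $N$, vanishing at the nodes, with $\|\tilde b-b\|_1\preccurlyeq\eta$. We write $b_\pm$ and $\tilde b_\pm$ for the two choices of $\pi$.

*Step 2: The ratio $b_+/\pi_+$ is nearly constant.* Since $\pi_-\cdot(\pi_+\cdot h)=\pi_+\cdot(\pi_-\cdot h)$, (14) and Lemma 2(ii) give $\|\pi_-b_+-\pi_+b_-\|_2\lesssim\eta/\sqrt d$. Hence
$$\|\pi_-\tilde b_+-\pi_+\tilde b_-\|_1\preccurlyeq\eta.$$

Expand on the circle of radius $\varrho=1+1/(2L)$, using the submultiplicative norm $\|a\|_\varrho=\sum_j|a_j|\varrho^j$. For exponents of size $O(L)$, this norm is equivalent to the $\ell_1$ norm. Geometric series and (11) give $\|1/\pi_\pm\|_\varrho\lesssim1$. Therefore
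$$\|\tilde b_+/\pi_+-\tilde b_-/\pi_-\|_\varrho\preccurlyeq\eta.$$

The first ratio is analytic in $|t|<1/\tau$, so it has no negative exponents. The second is analytic in $|t|>1$ and bounded at infinity, so it has no positive exponents. The first ratio is thus within $\preccurlyeq\eta$ of its constant term $c$.

It follows that $\|b_+-c\pi_+\|_1\preccurlyeq\eta$. By (12),
$$b_+=(c+a)\pi_+,\qquad\|a\|_1\preccurlyeq\eta.$$

*Step 3: Removing the filtered noise.* Let $(p_i)$ be an orthonormal basis of $q\mathbb P_{k_2}$. Bessel's inequality gives $\sum_i|p_i\cdot v|_J^2\le d\,|v|_{J'}^2$ for every $v$. Compute $\pi_+p_i\cdot h$ in both orders, using (13) and (14). Lemma 2(ii) then gives
$$\sum_i\|\pi_+Mp_i-b_+p_i\|_2^2\lesssim\eta^2.$$
By (12), $\sum_i\|Mp_i-(c+a)p_i\|_2^2\lesssim\eta^2$. With (13) and Lemma 2(i), the signal $v=h-(c+a)\cdot\xi$ satisfies
$$\|\mathcal Y(v)\|_F\preccurlyeq\rho.$$
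It remains to show that $v$ is close to $\mathcal S$.

*Step 4: Enforcing one recurrence.* Test $\mathcal Y(v)$ on the shifts of $\pi_\pm$ on both sides. This gives
$$\sum_{k=0}^{n-2N-1}\ell_k\,|(\pi_\pm^2\cdot v)_k|^2\lesssim\|\mathcal Y(v)\|_F^2,\qquad\ell_k=\min\{k+1,\ d-N,\ n-2N-k\}.\tag{15}$$

Solve $\pi_-^2\cdot v'=\pi_-^2\cdot v$, starting from $2N$ zero entries at the center and working outward in both directions. The recurrence moves in steps of $L$, has order $2r$, and has unimodular characteristic roots. There are at most $n/L\preccurlyeq1$ steps, so its impulse response is $\preccurlyeq1$.

An entry $v'_k$ on the left uses only the equations with indices $k+iL$, $i\ge0$, up to the center. An entry on the right uses only those with indices $k-2N-iL$, down to the center. In both cases the weights in (15) are at least half the length of the $k$-th antidiagonal. Hence $\|\mathcal H(v')\|_F\preccurlyeq\rho$.

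*Step 5: Removing the extra frequencies.* The signal $v''=v-v'$ satisfies $\pi_-^2\cdot v''=0$ and $\|\mathcal Y(v'')\|_F\preccurlyeq\rho$. So
$$v''_k=\sum_\omega(\alpha_\omega+\beta_\omega k/n)\,\omega^k,$$
where $\omega$ runs over the roots of $\pi_-$. By the choice of $L$, these roots are separated by $\gtrsim1/L$.

On $J$ and on $[0,n)$, the squared norm of any such sum is comparable to $n\sum_\omega(|\alpha_\omega|^2+|\beta_\omega|^2)$. Indeed, the diagonal $2\times2$ blocks of the Gram matrix have eigenvalues of order $n$. Summation by parts bounds the other blocks by $O(1/|\omega-\omega'|)$, and their row sums are $O(L\log L)=o(n)$.

Applying $\pi_+^2$ removes the terms at the nodes. On every other pair $(\alpha_\omega,\beta_\omega)$ it acts by a triangular matrix with diagonal $\pi_+(\omega)^2$ and off-diagonal entry $O(L/n)$. Moreover $|\pi_+(\omega)|\gtrsim1$ at these roots, because
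$$|\psi(t)|\ge(1-\tau^L)\frac{|1-t|}{|1-t|+1/L}\qquad(|t|=1).$$

Let $g\in\mathcal S$ collect the terms at the nodes. Applying (15) to $v''$ gives
$$\|v''-g\|_2\lesssim\|\pi_+^2\cdot v''\|_{\ell_2(J)}\preccurlyeq\rho/\sqrt d.$$
So $e=v'+v''-g$ satisfies $\|\mathcal H(e)\|_F\preccurlyeq\rho$, and $h=g+c\xi+a\cdot\xi+e$. ∎
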